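# SUBSPACE-SPARSE SEPARATION ON EVERY SUPPORT: VERIFIABLE CONDITIONS BEYOND THE SQUARE-ROOT BOTTLENECK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a redundant family of $r$-dimensional subspaces of $\mathbb R^d$, the incoherence condition of Ganesh, Zhou and Ma certifies the separation of at most $O(\sqrt{d/r})$ components. We give a condition computed from traces of products of $2q$ projections. Under it, matching pursuit identifies every support of size $k$ in $k$ steps, for all magnitudes and all but a small fraction of the directions of the components. The result tolerates bounded noise, and the same condition bounds the error of Subspace Base Pursuit. For Gaussian subspaces of sufficiently large dimension, the condition certifies $k$ of order $(d/r)^{q/(q+1)}$. With $q$ logarithmic in $d/r$, it reaches the optimal order $d/r$.

***Index Terms*—** subspace sparsity, trace incoherence, verifiable conditions, square-root bottleneck.

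## 1. INTRODUCTION

Many separation problems ask which of several known subspaces contribute to an observed vector. Let $S_1,\dots,S_m\subseteq\mathbb R^d$ have dimension $r$ and orthonormal bases $A_1,\dots,A_m$, and put $n=d/r$. We observe

$$y=\sum_{i\in\Lambda}A_ix_i,\qquad x_i=w_iu_i,\quad w_i>0,\quad \|u_i\|=1, \tag{1}$$

where $|\Lambda|\le k$. We call $\Lambda$ the *support*, the $w_i$ the *weights*, and the $u_i$ the *directions*.

Ganesh, Zhou and Ma [1] proved that Subspace Matching Pursuit (SMP) and Subspace Base Pursuit (SBP) find $\Lambda$ when $k<\frac12(1+1/\mu)$, where $\mu$ is the mutual subspace incoherence. This condition is easy to check. For $m\ge2n$, however, it forces $k=O(\sqrt n)$, while counting dimensions allows $k$ of order $n$.

The block and cumulative coherence conditions [2, 3, 4] stay at the square-root scale for Gaussian subspaces. The more general verifiable conditions of [5] have a limit of the same type. For a special symmetric family, [6] recently gained a factor of about $\sqrt2$ over coherence. Already for $r=1$, there is strong evidence that restricted isometry of a random matrix cannot be certified efficiently much beyond this scale [7, 8].

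Average-case results go further in two ways. Those of [9, 10] have checkable hypotheses but cover only most supports. Those closest to ours [3, 11, 12] fix the support and draw the coefficients at random. For arbitrary weights they require conditioning or dual-certificate bounds on that support, which are not known to be efficiently checkable for all large supports at once. In the multichannel model, sparsity of order $\mu^{-2}$ is attainable on every support if the weights are comparable [11] or the exact covariance is available [13].

In this paper we give what is, to our knowledge, the first polynomial-time condition that passes the square-root scale on Gaussian subspaces for *every support and arbitrary weights*, from a single observation. Instead of certifying that every $k$ subspaces are well conditioned, we certify that their ill-conditioned part has dimension much smaller than $r$. We then show that both algorithms tolerate such a part.

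Unlike [1], we need $r$ to be at least of order $\log m$, and we exclude a small set of directions. Section 3 shows that this exclusion cannot be dropped under our hypotheses.

## 2. TRACE INCOHERENCE

For $T\subseteq[m]$, let $A_T=[A_i]_{i\in T}$, $G_T=A_T^{\top}A_T$ and $E_T=G_T-I$. Let $P_T$ be the orthogonal projection onto the range of $A_T$, with $P_\emptyset=0$. The blocks of $E_T$ are $E_{ii}=0$ and $E_{ij}=A_i^\top A_j$ for $i\ne j$, and we write $E_{jT}=[E_{ji}]_{i\in T}$.

The incoherence of [1] is $\mu=\max\|E_{ij}\|$, where $\|\cdot\|$ is the Euclidean or operator norm. We assume $\mu>0$ and $k\le m$. For $|T|\le k$,

$$\|E_{jT}\|\le\mu\sqrt k,\qquad \|E_T\|\le k\mu. \tag{2}$$

Fix an integer $q\ge1$. For a word $\omega=(i_1,\dots,i_{2q})\in[m]^{2q}$, set

$$\tau(\omega)=\frac1r\operatorname{tr}\big(E_{i_1i_2}E_{i_2i_3}\cdots E_{i_{2q}i_1}\big).$$

For $U\subseteq[m]$, let $\tau(U)$ be the sum of $\tau(\omega)$ over the words whose set of letters is exactly $U$. The *trace incoherence of order $q$* is

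$$\beta_q(k)=\sum_{t=1}^{\min(2q,k)}\binom kt\max_{|U|=t}\tau(U). \tag{3}$$

Given the Gram matrix, it takes $O(qm^{2q}r^3)$ operations to compute, whatever the value of $k$. Since $|\tau(\omega)|\le\mu^{2q}$, we have

$$\beta_q(k)\le(k\mu)^{2q}. \tag{4}$$

Cancellation inside the traces can make it far smaller.

Traces of powers were used to bound restricted isometry constants in [14], and extrapolation from small subsets appears in [15]. Here we use the traces to count small eigenvalues. Fix $\theta\in(0,\frac12]$ and put

$$\gamma=\frac{\beta_q(k)}{(1-\theta)^{2q}},\qquad \sigma=\mu\sqrt{k/\theta}.$$

**Lemma 1.** *If $|T|\le k$, then $\operatorname{tr}E_T^{2q}\le r\beta_q(k)$. Moreover:*

*(a) $G_T$ has at most $\gamma r$ eigenvalues below $\theta$.*

*(b) $\|BA_T\|_F^2\le\|B\|^2(2\operatorname{rank}B+\gamma r)$ for every matrix $B$ with $d$ columns.*

*(c) $P_T=P_T^++P_T^-$ for orthogonal projections such that $\operatorname{rank}P_T^-\le\gamma r$ and $\|P_T^+A_j\|\le\sigma$ for all $j\notin T$.*

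*Proof.* If $|T|=k$, expanding the trace gives $\operatorname{tr}E_T^{2q}=r\sum_{U\subseteq T}\tau(U)\le r\beta_q(k)$. Smaller sets follow because passing to a principal submatrix does not increase a Schatten norm.

Each eigenvalue of $G_T$ below $\theta$ contributes at least $(1-\theta)^{2q}$ to this trace. This proves (a).

For (b), let $s=\operatorname{rank}B$ and let $Q$ project onto the row space of $B$. Then $\|BA_T\|_F^2\le\|B\|^2\operatorname{tr}(QA_TA_T^\top)$. The last trace is at most the sum of the $s$ largest eigenvalues of $G_T$. Each eigenvalue satisfies $\lambda\le2+(\lambda-1)^{2q}$, so this sum is at most $2s+\gamma r$.

For (c), let $P_T^+$ project onto the left singular vectors of $A_T$ with squared singular value at least $\theta$. The rank bound follows from (a). Since $P_T^+\preceq\theta^{-1}A_TA_T^\top$, the norm bound follows from (2). □

**Notation:** The support $\Lambda$ is arbitrary and fixed. The directions are independent and uniform on the unit sphere of $\mathbb R^r$, and $u_L$ stacks those indexed by $L$. For a failure probability $\delta\in(0,1)$, put

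$$\ell=\log(2m/\delta),\qquad \rho=\sqrt\gamma+\sqrt{2\ell/r}.$$

Let $\Pi$ be the spectral projection of $G_\Lambda$ onto its eigenvalues below $\theta$. Let $H$ vanish on the range of $\Pi$ and invert $G_\Lambda$ on its orthogonal complement. Thus $HG_\Lambda=I-\Pi$ and $\|H\|\le1/\theta$.

The directions satisfy $\mathbb E e^{\langle a,u_L\rangle}\le e^{\|a\|^2/(2r)}$ for every $a$. The quadratic-form inequality of [16] therefore gives, for every fixed matrix $M$ and $s>0$,

$$\mathbb P\left(\|Mu_L\|>\frac{\|M\|_F+\sqrt{2s}\,\|M\|}{\sqrt r}\right)\le e^{-s}. \tag{5}$$

We use no other property of their distribution. In particular, the results also hold for directions uniform on $\{\pm r^{-1/2}\}^r$.

## 3. SUBSPACE MATCHING PURSUIT

We study SMP with a parameter $\eta\in(0,1]$. When a candidate subspace is scored, its principal directions having cosine above $\eta$ with the current span are ignored. For $\eta=1$ nothing is ignored, and the algorithm is exactly the SMP of [1]. Smaller values will allow smaller $r$.

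> **Algorithm 1** SMP($\eta$).
>
> **Input:** The bases, $y$, $k$, and a tolerance $\epsilon$ (zero without noise).
>
> Set $J=\emptyset$ and $e=y$. While $\|e\|>\epsilon$ and $|J|<k$:
>
> 1. For $j\notin J$, let $K_{j,J}$ be the spectral projection of $A_j^\top P_JA_j$ onto its eigenvalues at most $\eta^2$.
> 2. Add to $J$ an index $j\notin J$ maximizing the score $\|K_{j,J}A_j^\top e\|$.
> 3. Set $e=(I-P_J)y$.
>
> **Output:** $J$ and least-squares coefficients on $J$.

**Theorem 1.** *Suppose that*

$$\sigma\le\frac1{20},\qquad\gamma\le\frac1{400}, \tag{6}$$

*that $4\sigma\le\eta\le1$, and that*

$$r\ge700\max\{\ell,\ \eta^2(1+k\mu)(k+\ell)\}. \tag{7}$$

*For every $\Lambda$ with $|\Lambda|\le k$, the following holds with probability at least $1-\delta$ over the directions. For all positive weights simultaneously, SMP($\eta$) returns $\Lambda$ after exactly $|\Lambda|$ steps. If the sum of these subspaces is direct, it also returns every $x_i$ exactly.*

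*Proof.* We bound the interference at every possible intermediate set, show that each true component survives the trimming, and then follow the algorithm. The use of a union bound over intermediate sets comes from [11].

*Interference.* For disjoint $J,L\subseteq\Lambda$ and $j\notin J$, define the deterministic matrix

$$M_{j,J,L}=K_{j,J}\big(E_{jL}-A_j^\top P_JA_L\big).$$

Split $P_J$ by Lemma 1(c). The matrix $A_j^\top P_J^+$ has norm at most $\sigma$ and rank at most $r$. The matrix $A_j^\top P_J^-$ has norm at most $1$ and rank at most $\gamma r$. By (2) and Lemma 1(b),

$$\|M_{j,J,L}\|_F\le\big(\sigma+\sqrt3\,\sigma+\sqrt{3\gamma}\big)\sqrt r\le0.225\sqrt r.$$

The definition of $K_{j,J}$ gives $\|K_{j,J}A_j^\top P_J\|\le\eta$, so

$$\|M_{j,J,L}\|\le\sigma+\eta\sqrt{1+k\mu}\le\tfrac54\eta\sqrt{1+k\mu}.$$

Apply (5) with $s=1.1(k+\ell)$. By (7), $\sqrt{2s/r}\,\|M_{j,J,L}\|\le0.075$. There are at most $m3^k$ triples, and $m3^ke^{-s}\le\delta/2$. Hence, with probability at least $1-\delta/2$,

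$$\|M_{j,J,L}u_L\|\le0.3\quad\text{for all }j,J,L. \tag{8}$$

*Survival.* For $i\in\Lambda$, put $T=\Lambda\setminus\{i\}$. Write $u_i=u_i'+u_i''$, where $u_i'$ is the projection of $u_i$ onto the range of $A_i^\top P_T^-$. This range is deterministic and has dimension at most $\gamma r$. By (5), with probability at least $1-\delta/2$,

$$\|u_i'\|\le\rho\le1/8\quad\text{for all }i\in\Lambda.$$

Since $P_T^-A_iu_i''=0$, every $J\subseteq T$ satisfies

$$\|P_JA_iu_i''\|\le\|P_TA_iu_i''\|=\|P_T^+A_iu_i''\|\le\sigma.$$

Also $I-K_{i,J}\preceq\eta^{-2}A_i^\top P_JA_i$, so $\|(I-K_{i,J})u_i''\|\le\sigma/\eta\le1/4$. Thus $\|(I-K_{i,J})u_i\|\le3/8$, and

$$\|K_{i,J}u_i\|\ge0.9\quad\text{for all }i\in\Lambda,\ J\subseteq\Lambda\setminus\{i\}. \tag{9}$$

*Selection.* Assume (8) and (9), neither of which involves the weights. Suppose the current set is $J\subsetneq\Lambda$. Let $N=\Lambda\setminus J$ and $W=\max_{i\in N}w_i$, and set $x_j=0$ outside $\Lambda$. The residual is $e=(I-P_J)A_Nx_N$, so for $j\notin J$,

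$$K_{j,J}A_j^\top e=K_{j,J}x_j+M_{j,J,N}x_N.$$

The vector $(w_i/W)_{i\in N}$ is a convex combination of indicator vectors of sets $L\subseteq N$. Therefore (8) gives $\|M_{j,J,N}x_N\|\le0.3W$. Together with (9), this yields

$$\max_{j\in N}\|K_{j,J}A_j^\top e\|\ge0.6W,\qquad \max_{j\notin\Lambda}\|K_{j,J}A_j^\top e\|\le0.3W. \tag{10}$$

So $e\ne0$, and the next index lies in $N$. By induction the algorithm reaches $J=\Lambda$, where the residual vanishes. If the sum is direct, the least-squares solution is unique and equals $x_\Lambda$. □

The gap in (10) also absorbs noise. Let the observation be (1) plus a vector $\xi$ with $\|\xi\|\le\epsilon$, which may depend on the signal.

**Theorem 2.** *On the event constructed in Theorem 1, SMP($\eta$) returns $\Lambda$ whenever $w_{\min}\ge7\epsilon$. For fixed weights, outside a further event of probability at most $\delta$, the truncated least-squares estimate satisfies*

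$$\|HA_\Lambda^\top y-x_\Lambda\|\le\rho w_{\max}+\epsilon/\sqrt\theta.$$

*The first term is absent if $G_\Lambda\succeq\theta I$.*

*Proof.* Noise changes each score by at most $\epsilon$. Since $0.6W-\epsilon>0.3W+\epsilon$, every selection is correct. While $J\subsetneq\Lambda$ we have $\|e\|\ge0.6W-\epsilon>\epsilon$, and at $J=\Lambda$ we have $\|e\|\le\epsilon$. The algorithm therefore stops at the right step.

The estimation error is $-\Pi x_\Lambda+HA_\Lambda^\top\xi$, and $\|HA_\Lambda^\top\|\le\theta^{-1/2}$. Lemma 1(a) and (5), with $M=\Pi\operatorname{diag}(w_iI_r)$ and $s=\ell$, give $\|\Pi x_\Lambda\|\le\rho w_{\max}$. □

Even when only $\mu$ is known, Theorem 1 asymptotically doubles the threshold of [1]. Related fixed-support bounds for the multichannel model are in [11, 12].

**Corollary 1.** *If $k\le1/\mu-800$ and $r\ge700\big(\ell+64/(1-k\mu)\big)$, then the conclusion of Theorem 1 holds for unmodified SMP.*

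*Proof.* Take $\theta=(1-k\mu)/2\ge400\mu$, so that $\sigma^2\le1/400$. Since $k\mu<1-\theta$, (4) gives $\gamma\le1/400$ for large $q$. With $\eta=4\sigma$,

$$\eta^2(1+k\mu)(k+\ell)\le32\sigma^2(k+\ell)\le32/\theta+\ell,$$

so (7) holds. By (2), $G_J\succeq\theta I$ whenever $|J|\le k$. Hence $P_J^-=0$ and $K_{j,J}=I$ for $j\notin J$, so SMP($\eta$) coincides with SMP. □

This threshold is sharp up to the additive constant. Take unit vectors $a_1,\dots,a_{k+1}$ forming a regular simplex centered at zero, and let $S_i=a_i\otimes\mathbb R^r$. Then $\mu=1/k$, and any $k$ of the subspaces have the same span.

A similar example shows that some directions must be excluded. Take such a simplex with $2k$ vertices, and enlarge each line $\mathbb Ra_i$ by $r-1$ dimensions orthogonal to everything else. Then $\mu=1/(2k-1)$ and $\beta_q(k)\le1/r$, so Theorem 1 applies for large $k$ and $r$. Yet $a_1+\dots+a_k=-a_{k+1}-\dots-a_{2k}$ has two supports of size $k$.

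## 4. SUBSPACE BASE PURSUIT

With orthonormal bases, the convex program of [1] reads

$$\min_z\ \sum_{i=1}^m\|z_i\|\quad\text{subject to}\quad\sum_{i=1}^mA_iz_i=y. \tag{11}$$

Our condition permits $A_\Lambda$ to have a kernel, so the components need not be unique. Nevertheless, every minimizer is close to the true decomposition. For $\theta=1/2$, the hypotheses below follow from those of Theorem 1.

**Theorem 3.** *Suppose that $\mu\sqrt k\le\theta/4$ and $\rho\le1/8$. For every $\Lambda$ with $1\le|\Lambda|\le k$, with probability at least $1-\delta$, for all positive weights in (1), every minimizer $\hat x$ of (11) satisfies*

$$\|\hat x_\Lambda-x_\Lambda\|\le4\rho w_{\max},\qquad\sum_{j\notin\Lambda}\|\hat x_j\|\le8\rho^2w_{\max}. \tag{12}$$

*In particular, its $|\Lambda|$ largest blocks identify $\Lambda$ if $w_{\min}>5\rho w_{\max}$. If $G_\Lambda\succeq\theta I$, then $\hat x=x$.*

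*Proof.* We use an inexact dual certificate, an idea due to Gross [17]. Its defect is controlled by the curvature of the block norms.

Write $u=u_\Lambda$ and $h=A_\Lambda Hu$, so that $A_\Lambda^\top h=(I-\Pi)u$. Let $Z$ be the block-diagonal matrix whose blocks are the columns $u_i$. With probability at least $1-\delta$,

$$\|\Pi u\|\le\rho,\qquad\|\Pi Z\|_F\le\rho,\qquad\|A_j^\top h\|\le\tfrac12\quad(j\notin\Lambda). \tag{13}$$

Each of these at most $m+1$ bounds follows from (5) with $s=\ell$. For the first, take $M=\Pi$. For the second, $\|\Pi Z\|_F^2=\sum_iu_i^\top\Pi_{ii}u_i$, so take $M=\operatorname{diag}(\Pi_{ii}^{1/2})$. In both cases $\|M\|\le1$ and $\|M\|_F^2\le\gamma r$. For the third, $M=E_{j\Lambda}H$ has $r$ rows and norm at most $1/4$.

Assume (13). Put $v=\hat x-x$, $V=\|v_\Lambda\|$ and $\zeta=\sum_{j\notin\Lambda}\|v_j\|$. Pairing $\sum_iA_iv_i=0$ with $h$ gives

$$\langle u,v_\Lambda\rangle\ge-\rho\|\Pi v_\Lambda\|-\zeta/2.$$

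For $i\in\Lambda$, let $D_i=\|\hat x_i\|-\langle u_i,\hat x_i\rangle\ge0$. Optimality gives $\sum_iD_i+\langle u,v_\Lambda\rangle+\zeta\le0$. Hence

$$\sum_{i\in\Lambda}D_i+\zeta/2\le\rho\|\Pi v_\Lambda\|\le\rho V. \tag{14}$$

Next,

$$\|(I-\Pi)v_\Lambda\|=\Big\|\sum_{j\notin\Lambda}HA_\Lambda^\top A_jv_j\Big\|\le\zeta/4\le\rho V/2. \tag{15}$$

By (13) and (15), $\|Z^\top v_\Lambda\|\le\rho V+\rho V/2\le V/2$. If $v_i^\perp$ is the part of $v_i$ orthogonal to $u_i$, it follows that $\sum_i\|v_i^\perp\|^2\ge\frac34V^2$. On the other hand,

$$\|v_i^\perp\|^2=\|\hat x_i\|^2-\langle u_i,\hat x_i\rangle^2\le2(w_{\max}+V)D_i.$$

Summing and using (14), we obtain $\frac34V^2\le2\rho(w_{\max}+V)V$. As $\rho\le1/8$, this gives $V\le4\rho w_{\max}$. Then $\zeta\le2\rho V$ completes (12).

The support claim follows from $4\rho+8\rho^2\le5\rho$. Finally, if $\Pi=0$, then (14) gives $\zeta=0$ and (15) gives $v_\Lambda=0$. □

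## 5. GAUSSIAN SUBSPACES

We now evaluate the condition on the ensemble simulated in [1], where the $S_i$ are the ranges of independent $d\times r$ Gaussian matrices. Such matrices are known to be well conditioned on small supports with high probability. The point here is that a given draw can be *certified*. Below, $C$ denotes absolute constants that may change between occurrences.

**Theorem 4.** *There are absolute constants $c,C_0>0$ with the following property. Let $q\ge2$, $2\le k<m$, $r\ge C_0q^2\log m$, and*

$$k\le c\min\left\{n^{q/(q+1)},\ \sqrt n\left(\frac r{\log m}\right)^{1/(2q)}\right\}. \tag{16}$$

*With probability at least $1-1/m$ over the subspaces,*

$$\mu\le\frac C{\sqrt n},\qquad\beta_q(k)\le k\left(\frac{Ck}n\right)^q+\left(\frac{Ck^2}n\right)^q\frac{\sqrt{\log m}}r. \tag{17}$$

*On this event, (6) and (7) hold with $\theta=1/2$, $\eta=4\sigma$ and $\delta=m^{-1}e^{-cr^{3/4}}$. If $k\le r^{3/4}$, they also hold with $\eta=1$.*

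*Proof.* We may take $A_i=O_iB$, where $B$ has orthonormal columns and the $O_i$ are independent and uniform in $SO(d)$. The product $SO(d)^m$, with the Hilbert–Schmidt metric, satisfies a logarithmic Sobolev inequality with constant $C/d$ [18, Ch. 5]. By [19], every Lipschitz function $f$ on it therefore satisfies

$$\|f-\mathbb Ef\|_{L_p}\le C\sqrt{p/d}\ \big\||\nabla f|\big\|_{L_p},\qquad p\ge2. \tag{18}$$

*A fixed set.* Let $|T|=t\le n$. For a unit vector $z$, the function $f=\|A_Tz\|$ is $1$-Lipschitz and $\mathbb Ef^2=1$. The case $p=2$ of (18) gives $|\mathbb Ef-1|\le C/\sqrt d$, so $\|f-1\|_{L_p}\le C\sqrt{p/d}$. For $2\le p\le8d$ it follows that

$$\|f^2-1\|_{L_p}\le2\|f-1\|_{L_p}+\|f-1\|_{L_{2p}}^2\le C\sqrt{p/d}.$$

The norm $\|E_T\|$ is at most twice the maximum of $|z^\top E_Tz|=|f^2-1|$ over a $\frac14$-net with at most $9^{tr}$ points. Taking $p=8tr$ gives

$$\big\|\,\|E_T\|\,\big\|_{L_{8tr}}\le C\sqrt{t/n}. \tag{19}$$

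With $t=k$, we get $r^{-1}\mathbb E\operatorname{tr}E_T^{2q}\le k(Ck/n)^q$. With $t=2$, maximizing over pairs gives

$$\|\mu\|_{L_{16r}}\le m^{1/(8r)}C/\sqrt n\le C/\sqrt n. \tag{20}$$

By Markov's inequality, the first bound in (17) fails with probability at most $e^{-16r}$.

*The words.* If two cyclically adjacent letters of $\omega$ agree, then $\tau(\omega)=0$. Otherwise $r\tau(\omega)=\operatorname{tr}(P_{i_1}\cdots P_{i_{2q}})$, where $P_i=A_iA_i^\top$.

Perturb each $O_i$ to $e^{sX_i}O_i$, with $X_i$ skew-symmetric and $\sum_i\|X_i\|_F^2=1$. At $s=0$, the derivative of $P_i$ is $X_iP_i-P_iX_i$. The derivative of $r\tau(\omega)$ is thus a sum of $4q$ terms $\pm\operatorname{tr}(X_iQ)$, where $Q$ is a cyclic shift of $P_{i_1}\cdots P_{i_{2q}}$. Each $Q$ has rank at most $r$ and norm at most $\mu^{2q-1}$. Therefore

$$|\nabla(r\tau(\omega))|\le4q\sqrt r\,\mu^{2q-1}.$$

Take $p=4q\log m$, for which $p(2q-1)\le16r$. Then (18) and (20) give

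$$\|\tau(\omega)-\mathbb E\tau(\omega)\|_{L_p}\le\Delta:=(C/n)^q\sqrt{\log m}\,/\,r.$$

By Markov's inequality, all these deviations are at most $3\Delta$, except with probability $m^{2q}3^{-p}\le m^{-2q}$.

The value $\mathbb E\tau(U)$ depends only on $|U|$. Replacing each maximum in (3) by this value produces exactly $r^{-1}\mathbb E\operatorname{tr}E_T^{2q}$ for a set of size $k$. The replacement involves $k^{2q}$ words, counted with multiplicity, so its error is at most $3k^{2q}\Delta$. This proves (17), with total failure probability at most $1/m$.

*The conditions.* With $\theta=1/2$, (16) and (17) give $\sigma^2\le Cc$ and $\gamma\le c(Cc)^q+(Cc^2)^q$. Hence (6) holds for small $c$.

Put $R=r/\log m\ge C_0$ and $\lambda=k\mu$. Then $\lambda\le CcR^{1/4}\le R^{1/4}$ and $\ell\le3\log m+cr^{3/4}$. Consequently

$$(1+\lambda)\ell\le(6R^{-3/4}+2c)\,r.$$

For $\eta=4\sigma$, the remaining term in (7) is

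$$\eta^2(1+\lambda)k=32\lambda^2(1+\lambda)\le64R^{-1/4}r.$$

For $\eta=1$ and $k\le r^{3/4}$, it is at most $(r^{-1/4}+Cc)r$. Taking $c$ small and $C_0$ large proves (7) in both cases. □

For large $n$, Theorem 4 gives the following certified sparsities, up to absolute constants. In each case the condition of [1] is limited to order $\sqrt n$ when $m\ge2n$.

| Order | Subspace dimension | Certified $k$ | Algorithm |
|---|---|---|---|
| $q=2$ | $r\ge4C_0\log m$ | $\min\{n^{2/3},\ \sqrt n\,(r/\log m)^{1/4}\}$ | SMP($4\sigma$) |
| $q\ge2$ | $r\ge n^{q-1}\log m$ | $n^{q/(q+1)}$ | unmodified SMP |
| $q=\lceil\log n\rceil$ | $r\ge n^{q-1}\log m$ | $n$ | unmodified SMP |

Verification takes polynomial time for fixed $q$. If $m\le n^a$ for a fixed $a$, it takes polynomial time in the last row too, because there $m^{2q}\le r^{4a}$. The order $n$ cannot be improved, since any $k\ge n$ of these subspaces almost surely span $\mathbb R^d$.

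The exponent $q/(q+1)$ is also the best that (6) can certify for any family with $m\ge2n$. Indeed, $\|G_{[m]}\|_F^2\ge(mr)^2/d$ shows that $\|E_{ij}\|_F^2/r$ averages at least $1/(2n)$ over $i\ne j$. This gives $\mu\ge1/\sqrt{2n}$, the limit on [1] quoted above. It also gives a set $T$ of size $k$ with $\operatorname{tr}E_T^2\ge k(k-1)r/(2n)$. Lemma 1 and Jensen's inequality then yield

$$\beta_q(k)\ge k\left(\frac{k-1}{2n}\right)^q.$$

## 6. CONCLUSION

Traces of short products of projections certify support recovery by matching pursuit for every support, all weights and most directions. They also certify an error bound for base pursuit. On Gaussian subspaces, the certified sparsity exceeds the square-root scale by an unbounded factor once $n$ and $r/\log m$ tend to infinity. It reaches the optimal order $d/r$ for large $r$.

The constants have not been optimized. We do not know whether the optimal order can be certified in polynomial time when $r$ is only polynomial in $d/r$.

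## 7. REFERENCES

[1] A. Ganesh, Z. Zhou, and Y. Ma, "Separation of a subspace-sparse signal: Algorithms and conditions," *ICASSP*, 2009.

[2] Y. C. Eldar, P. Kuppinger, and H. Bölcskei, "Block-sparse signals: Uncertainty relations and efficient recovery," *IEEE Trans. Signal Process.*, 2010.

[3] P. Boufounos, G. Kutyniok, and H. Rauhut, "Sparse recovery from combined fusion frame measurements," *IEEE Trans. Inf. Theory*, 2011.

[4] E. Elhamifar and R. Vidal, "Block-sparse recovery via convex optimization," *IEEE Trans. Signal Process.*, 2012.

[5] A. Juditsky, F. Kılınç Karzan, A. Nemirovski, and B. Polyak, "Accuracy guaranties for $\ell_1$ recovery of block-sparse signals," *Ann. Statist.*, 2012.

[6] J. W. Iverson and J. Miller, "Exactly computing block restricted isometry constants with Young tableaux," arXiv:2612.19502, 2026.

[7] T. Wang, Q. Berthet, and Y. Plan, "Average-case hardness of RIP certification," arXiv:1605.09646, 2016.

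[8] Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira, "The average-case time complexity of certifying the restricted isometry property," arXiv:2005.11270, 2020.

[9] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.*, 2008.

[10] W. U. Bajwa, M. F. Duarte, and R. Calderbank, "Conditioning of random block subdictionaries with applications to block-sparse recovery and regression," *IEEE Trans. Inf. Theory*, 2015.

[11] R. Gribonval, H. Rauhut, K. Schnass, and P. Vandergheynst, "Atoms of all channels, unite! Average case analysis of multi-channel sparse recovery using greedy algorithms," *J. Fourier Anal. Appl.*, 2008.

[12] Y. C. Eldar and H. Rauhut, "Average case analysis of multichannel sparse recovery using convex relaxation," *IEEE Trans. Inf. Theory*, 2010.

[13] P. Pal and P. P. Vaidyanathan, "Pushing the limits of sparse support recovery using correlation information," *IEEE Trans. Signal Process.*, 2015.

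[14] A. S. Bandeira, M. Fickus, D. G. Mixon, and P. Wong, "The road to deterministic matrices with the restricted isometry property," *J. Fourier Anal. Appl.*, 2013.

[15] P. Koiran and A. Zouzias, "Hidden cliques and the certification of the restricted isometry property," arXiv:1211.0665, 2012.

[16] D. Hsu, S. M. Kakade, and T. Zhang, "A tail inequality for quadratic forms of subgaussian random vectors," *Electron. Commun. Probab.*, 2012.

[17] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, 2011.

[18] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

[19] S. Aida and D. Stroock, "Moment estimates derived from Poincaré and logarithmic Sobolev inequalities," *Math. Res. Lett.*, 1994.
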